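# A BILINEAR COUNTEREXAMPLE AND A SHARP DIMENSION THRESHOLD FOR THE GENERIC EXISTENCE OF LAGRANGE MULTIPLIERS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An extremal problem with infinitely many constraints need not have Lagrange multipliers, normal or not. Existence theorems therefore impose a condition on the derivative of the constraint at the unknown solution, such as surjectivity, closed range or finite codimension; see, for instance, [7], [9], [16], and more recently [11].

One may ask instead for how many right-hand sides multipliers exist when no such condition is imposed. Wierzbicki and Kurcyusz [15, Corollary (4.3)] showed by the penalty method that, for differentiable problems with suitable weak compactness properties, these right-hand sides are dense.

More is known in special cases. A convex problem has multipliers on any open set where its optimal value is finite and continuous. For sufficiently smooth Fredholm equality constraints, Smale's theorem [14] gives a residual set. For the finitely many constraints of sub-Riemannian geometry, Agrachev [1] improved the dense set of [13] to an open dense one; see also [2]. In the other direction, [3], [6] and [8] construct maps onto finite-dimensional targets which have no regular values. We know of no earlier result deciding whether density can be improved for nonconvex operator constraints with a continuous optimal value.

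The present paper first shows that it cannot. We give a minimum norm problem in Hilbert spaces whose constraint is bilinear in a control and **three** scalar parameters. It is solvable for every right-hand side and its optimal value is continuous. Yet multipliers, even abnormal ones, exist only for a meagre and Haar null set of right-hand sides.

We then show that three parameters are necessary. Consider continuously differentiable problems in Hilbert spaces with a weakly continuous constraint and a continuous optimal value. Let the cost be coercive, and let it be a positive multiple of $\|y\|^2$ plus a weakly lower semicontinuous term. For each right-hand side, take the set of derivatives of the constraint at the optimal solutions, modulo compact operators. If these sets have finite two-dimensional Hausdorff measure, then for an open dense set of right-hand sides some solution satisfies both the finite codimension condition and a multiplier rule. The multiplier can be taken normal for an operator equality with finitely many inequalities. This covers two parameters, and also the case of unique solutions. Further examples show that dimension 2 cannot be replaced by any larger number.

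## 2. The problem and its optimal value

Unless stated otherwise, $E$ and $H$ are real Hilbert spaces. Let $D\subset H$ be a closed convex cone and $D^*=\{\eta:\langle\eta,d\rangle\ge0\ \forall d\in D\}$. For $Q\colon E\to\mathbf R$, $P\colon E\to H$ and $p\in H$ we study the problem

$$(2.1)\qquad \text{minimize } Q(y)\quad\text{over}\quad Y_p=\{y\in E:\ p-P(y)\in D\}.$$

Its optimal value is $\hat Q(p)$ and its set of global solutions is $S(p)$. Two assumptions will be used.

**(A)** *$Q$ and $P$ are continuously Fréchet differentiable, $P$ is weakly sequentially continuous, $Q(y)\to\infty$ as $\|y\|\to\infty$, and $Q-c\|\cdot\|^2$ is weakly sequentially lower semicontinuous for some $c>0$.*

**(B)** *$\hat Q$ is finite and continuous on a nonempty open set $U\subset H$.*

(2.2) DEFINITION. A nonzero pair $(\lambda,\eta)\in\{0,1\}\times D^*$ is a *multiplier pair* at $y\in Y_p$ iff

$$\lambda Q'(y)+P'(y)^*\eta=0,\qquad \langle\eta,p-P(y)\rangle=0 .$$

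If $\lambda=1$, then $\eta$ is a *normal multiplier*. We write $p\in\mathscr P_1$ if some $y\in S(p)$ has a multiplier pair, and $p\in\mathscr P_0$ if some $y\in S(p)$ has a normal multiplier.

Under (A), the result of [15] says that $\mathscr P_0$ is dense in $\{\hat Q<\infty\}$.

(2.3) PROPOSITION. *Assume* (A). *Let $p_n\rightharpoonup p$, $y_n\in Y_{p_n}$ and $\limsup Q(y_n)<\infty$.*

(i) *Along a subsequence, $y_n\rightharpoonup y\in Y_p$ and*

$$Q(y)+c\limsup\|y_n-y\|^2\le\limsup Q(y_n).$$

(ii) *If $\limsup Q(y_n)\le\hat Q(p)$, then a subsequence converges in norm to a point of $S(p)$.*

*In particular, $\hat Q$ is lower semicontinuous, and $S(p)$ is nonempty and compact whenever $\hat Q(p)<\infty$.*

*Proof.* The sequence $\{y_n\}$ is bounded and $D$ is weakly closed, which gives the weak limit $y\in Y_p$. The inequality follows from (A) and $\|y_n\|^2=\|y\|^2+\|y_n-y\|^2+o(1)$. The other assertions follow because $Q(y)\ge\hat Q(p)$. ∎

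We use the proximal density theorem [4, Chapter 1, Theorem 3.1] in the following form. If $f$ is continuous on an open set $U\subset H$, then for a dense set of $p\in U$ there are $\xi\in H$ and $C>0$ with $f(p+h)\ge f(p)+\langle\xi,h\rangle-C\|h\|^2$ for all small $h$. Part (ii) below is essentially the result of [15].

(2.4) PROPOSITION. *Assume* (A) *and* (B). *Each of the following holds for a dense set of $p\in U$.*

(i) *There are $\xi\in H$ and $C>0$ with $\hat Q(p+h)\le\hat Q(p)+\langle\xi,h\rangle+C\|h\|^2$ for all small $h$.*

(ii) *Every $y\in S(p)$ has a normal multiplier.*

*Proof.* For (i) take $f=-\hat Q$. For (ii) take $f=\hat Q$ and put $\eta=-\xi$. Let $y\in S(p)$ and $d=p-P(y)$. For $z$ near $y$ and $d'\in D$ near $d$, put $h=P(z)+d'-p$. Then

$$Q(z)\ge\hat Q(p+h)\ge Q(y)-\langle\eta,h\rangle-C\|h\|^2 .$$

Varying $z$ gives $Q'(y)+P'(y)^*\eta=0$. Varying $d'$ gives $\langle\eta,d'-d\rangle\ge0$ for all $d'\in D$, that is, $\eta\in D^*$ and $\langle\eta,d\rangle=0$. ∎

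The next notion is the finite codimension condition, written as an a priori estimate; compare [11].

(2.5) DEFINITION. A point $y$ is *almost regular* iff there are $\gamma>0$ and an orthogonal projection $\Pi$ of finite rank such that

$$\gamma\|\eta\|\le\|P'(y)^*\eta\|+\|\Pi\eta\|\qquad\forall\eta\in D^* .$$

The almost regular points form an open set. For $D=\{0\}$ the condition means that $P'(y)$ has closed range of finite codimension.

A point $y$ fails to be almost regular iff $D^*$ contains unit vectors $\eta_n\rightharpoonup0$ with $P'(y)^*\eta_n\to0$. Such a sequence clearly violates the estimate. Conversely, if no estimate holds, choose inductively unit vectors $\eta_n\in D^*$ violating it for $\gamma=1/n$ and for the projection onto the span of $\eta_1,\dots,\eta_{n-1}$.

Finally, define a continuous pseudometric on $E$ by

$$e(y,z)=\inf\{\|P'(y)-P'(z)-K\|:\ K\colon E\to H\text{ compact linear}\}.$$

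(2.6) DEFINITION. A compact set $X\subset E$ is *thin* iff $\iint e(y,z)^{-2}\,d\mu(y)\,d\mu(z)=\infty$ for every Borel probability measure $\mu$ on $X$.

A metric space carrying a probability measure of finite 2-energy has infinite two-dimensional Hausdorff measure [12, Theorem 4.27]. Hence *$X$ is thin whenever its two-dimensional Hausdorff measure with respect to $e$ is finite*.

## 3. A bilinear problem with few multipliers

In this section $H=L^2(\mathbf R^3;\mathbf R^7)$ and $D=\{0\}$. Put $\omega(x)=(1+|x|^2)^{1/2}$. For $\theta\in\mathbf R^3$ define $A(\theta)\colon H^3\to H$, where $H^3=H\times H\times H$, by

$$(A(\theta)u)(x)=\frac1{\omega(x)}\sum_{j=1}^3(x_j-\theta_j)\,u_j(x).$$

These operators are bounded and affine in $\theta$, and $\|A(\theta)-A(\theta')\|\le|\theta-\theta'|$. A Borel subset of $H$ is *Haar null* if some Borel probability measure vanishes on all its translates.

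(3.1) THEOREM. *Let $E=\mathbf R^3\times H^3$, $Q(\theta,u)=|\theta|^2+\|u\|^2$ and $P(\theta,u)=A(\theta)u$. Then*

(i) *assumptions* (A) *and* (B) *hold with $U=H$;*

(ii) *no point of $E$ is almost regular;*

(iii) *$\mathscr P_1$ is contained in a meagre, Haar null set which contains no continuous, nowhere vanishing function.*

(3.2) THEOREM. *For every $s>2$ there is a problem with the same $H$ and $D$ and with properties* (i)–(iii) *above, in which every $S(p)$ has Hausdorff dimension less than $s$ with respect to $e$.*

By the pointwise Cauchy–Schwarz inequality, the least value of $\|u\|^2$ subject to $A(\theta)u=p$ is

$$J(\theta,p)=\int\frac{\omega(x)^2|p(x)|^2}{|x-\theta|^2}\,dx\in[0,\infty].$$

The examples work because $|x|^{-2}$ is locally integrable in $\mathbf R^3$, while $|x|^{-4}$ is not. The first fact makes the problem solvable and the second excludes multipliers.

(3.3) LEMMA. *Let $\sigma>2$. Let a nonempty closed set $X\subset\mathbf R^3$ carry a measure $\nu$ such that, for some constant $K$,*

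$$K^{-1}r^\sigma\le\nu(B(\theta,r))\le Kr^\sigma\qquad(\theta\in X,\ 0<r\le1).$$

*Let $q\ge0$ be continuous on $X$. Then $f(p)=\inf_{\theta\in X}[q(\theta)+J(\theta,p)]$ is finite and upper semicontinuous on $H$.*

*Proof.* Fix $\theta\in X$ and $0<r\le1/6$. Let $\nu_r$ be the normalized restriction of $\nu$ to $B(\theta,r)$, and put $k_r(x)=\int|x-\theta'|^{-2}d\nu_r(\theta')$.

If $|x-\theta|\ge2r$, then $k_r(x)\le4|x-\theta|^{-2}$. Otherwise $B(\theta,r)\subset B(x,3r)$. We have $\nu(B(x,\tau))\le K(2\tau)^\sigma$ for $\tau\le1/2$. Since $\sigma>2$, summation over dyadic shells around $x$ gives $k_r(x)\le K'r^{-2}$. Thus

$$k_r(x)\le K''\max(r,|x-\theta|)^{-2},$$

with $K''$ independent of $r$. In particular $\omega^2k_r$ is bounded, so

$$F_{\theta,r}(p)=\int[q+J(\cdot,p)]\,d\nu_r=\int q\,d\nu_r+\int\omega^2k_r|p|^2dx$$

is finite and continuous in $p$. Clearly $F_{\theta,r}\ge f$. If $J(\theta,p)<\infty$, dominated convergence gives $F_{\theta,r}(p)\to q(\theta)+J(\theta,p)$ as $r\to0$. Hence $f=\inf_{\theta,r}F_{\theta,r}$. ∎

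Let $\mathscr N_n$ be the set of $p\in H$ for which there is $\theta$ with $|\theta|\le n$ and

$$\int_{B(\theta,r)}|p|^2dx\le nr^4\qquad\forall r>0 .$$

(3.4) LEMMA. *The set $\mathscr N=\bigcup_n\mathscr N_n$ is meagre and Haar null. It contains no continuous, nowhere vanishing function.*

*Proof.* The last assertion holds because $B(\theta,r)$ has volume of order $r^3$. Each $\mathscr N_n$ is closed, by compactness of the ball $|\theta|\le n$.

Put $g(x)=\exp(-|x|)$, fix $p\in H$, and let $Z=\{v\in\mathbf R^7:p+gv\in\mathscr N_n\}$. Suppose that $v,v'\in Z$ correspond to points $\theta,\theta'$ with $|\theta-\theta'|\le r\le1$. Then

$$|v-v'|^2\int_{B(\theta,r)}g^2dx\le2nr^4+2n(2r)^4,$$

so $|v-v'|\le K_n\sqrt r$. Cover the ball $|\theta|\le n$ by $O(r^{-3})$ sets of diameter $r$. This shows that $Z$ has Lebesgue measure $O(r^{-3}r^{7/2})$ for all small $r$, so $Z$ is null.

Consequently $\mathscr N_n$ has empty interior, and a nondegenerate Gaussian measure on the space $g\mathbf R^7$ vanishes on all translates of $\mathscr N$. ∎

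*Proof of Theorem* (3.1). (i) Assumption (A) holds because $\theta$ ranges over a finite-dimensional space. Lemma (3.3), with $X=\mathbf R^3$ and $q(\theta)=|\theta|^2$, shows that $\hat Q$ is finite and upper semicontinuous. It is lower semicontinuous by (2.3).

(ii) The derivative of $P$ with respect to $\theta$ has finite rank, and

$$(A(\theta)^*\eta)_j=\omega^{-1}(x_j-\theta_j)\eta .$$

Unit vectors $\eta_n$ supported in $B(\theta,1/n)$ tend weakly to zero, and therefore satisfy $P'(\theta,u)^*\eta_n\to0$.

(iii) A multiplier pair at a feasible point satisfies $2\lambda u+A(\theta)^*\eta=0$. Since $A(\theta)^*$ is injective, $\lambda=1$. Hence

$$p=A(\theta)u=-\tfrac12\,\omega^{-2}|x-\theta|^2\eta ,$$

and $\int_{B(\theta,r)}|p|^2dx\le\frac14r^4\|\eta\|^2$. Thus $p\in\mathscr N$, and Lemma (3.4) applies. ∎

In particular, for $p\notin\mathscr N$ no feasible point minimizes a shifted penalty functional $Q+\frac12\varrho\|P-v\|^2$, since $\varrho(p-v)$ would then be a normal multiplier.

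*Proof of Theorem* (3.2). We confine $\theta$ to a set of dimension slightly above 2, using Kaufman's construction [6].

Let $L\ge5$ be odd. Let $c_1,\dots,c_{2L-1}$ be the points $(j/L,0)$ and $(0,j/L)$, where $j$ is an integer with $|j|\le(L-1)/2$. Let $\Gamma\subset[-\frac12,\frac12]^2$ be the nonempty compact set satisfying $\Gamma=\bigcup_i(c_i+\Gamma/L)$. It contains the cross formed by the two midlines of the square.

Give equal mass to the $(2L-1)^n$ squares of side $L^{-n}$ in the $n$-th generation of $\Gamma$, and multiply the resulting measure by Lebesgue measure on $[-1,1]$. Then $X=\Gamma\times[-1,1]$ satisfies the hypothesis of Lemma (3.3) with

$$\sigma=1+\frac{\log(2L-1)}{\log L}>2,$$

and $X$ has Hausdorff dimension $\sigma$. Choose $L$ so large that $\sigma<s$.

In $\mathbf R^{2L-1}$ let $b_i$ be half the $i$-th basis vector. The closed balls $\bar B(b_i,\frac13)$ are disjoint and lie in the open unit ball. Choose smooth functions $0\le\chi_i\le1$ supported in them, with $\chi_i=1$ on $\bar B(b_i,\frac14)$. Consider the $C^1$ maps $\psi\colon\mathbf R^{2L-1}\to\mathbf R^2$ with values in $\Gamma$ which vanish outside the open unit ball. They form a nonempty complete metric space in the $C^1$ norm. The formula

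$$(\mathscr T\psi)(w)=\sum_i\big[\chi_i(w)c_i+L^{-1}\psi(4(w-b_i))\big]$$

maps this space into itself, because the value lies in $c_i+\Gamma/L$ on $\bar B(b_i,\frac14)$ and on the cross elsewhere. It is a contraction with constant $4/L$. The image of its fixed point $\psi$ is a nonempty compact subset of $\Gamma$ which every map $z\mapsto c_i+z/L$ sends into itself. The image is therefore $\Gamma$.

For $w=(w',\tau)\in\mathbf R^{2L}$ put $\varphi(w)=(\psi(w'),\sin\tau)$. This $C^1$ map sends both $\mathbf R^{2L}$ and the ball $|w|\le3$ onto $X$. On $E=\mathbf R^{2L}\times H^3$ define

$$Q(w,u)=\max(|w|^2-9,0)^2+\|u\|^2,\qquad P(w,u)=A(\varphi(w))u .$$

Then (A) holds and $\hat Q(p)=\inf_{\theta\in X}J(\theta,p)$. Properties (i)–(iii) follow exactly as before, with $q=0$ and $\theta=\varphi(w)$. Finally,

$$e\big((w,u),(\tilde w,\tilde u)\big)\le|\varphi(w)-\varphi(\tilde w)|,$$

so the whole of $E$ has dimension at most $\sigma$ with respect to $e$. ∎

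## 4. Thin solution sets

We return to an arbitrary $H$ and an arbitrary closed convex cone $D$, and assume (A) and (B).

Call $\Sigma$ a *branch* of $S$ if $\emptyset\ne\Sigma(p)\subset S(p)$ for all $p\in U$ and the graph of $\Sigma$ is closed in $U\times E$. By (2.3), $S$ itself is a branch, the values of a branch are compact, and the following holds.

(4.1) *If $p_n\to p\in U$ and $y_n\in\Sigma(p_n)$, then a subsequence of $\{y_n\}$ converges in norm to a point of $\Sigma(p)$.*

(4.2) THEOREM. *Assume* (A) *and* (B). *Let $\Sigma$ be a branch of $S$, and let $p\in U$ satisfy* (2.4 i). *If $\Sigma(p)$ is thin, then it contains an almost regular point.*

The first step of the proof is the classical construction behind Evans potentials [5]. The use of weakly null perturbations at a point given by a variational principle comes from differentiability theory, where Hilbert space also shows a threshold between dimensions two and three; see [10].

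*Proof.* Suppose that no point of $X=\Sigma(p)$ is almost regular. Let $C$ be the constant in (2.4 i). Put $\kappa=(C/c)^{1/2}$ and fix $M>\kappa^2$.

*Step 1: weights.* Put $k_\varepsilon(y,z)=(e(y,z)^2+\varepsilon^2)^{-1}$. Let $\mu_\varepsilon$ minimize $I_\varepsilon(\mu)=\iint k_\varepsilon\,d\mu\,d\mu$ over the probability measures on $X$.

We have $I_\varepsilon(\mu_\varepsilon)\to\infty$ as $\varepsilon\to0$. Otherwise a weak cluster point $\mu$ would have $I_\delta(\mu)$ bounded uniformly in $\delta>0$, contrary to thinness. Differentiating $I_\varepsilon((1-\tau)\mu_\varepsilon+\tau\delta_y)$ at $\tau=0$ gives

$$\int k_\varepsilon(y,z)\,d\mu_\varepsilon(z)\ge I_\varepsilon(\mu_\varepsilon)\qquad\forall y\in X.$$

Fix $\varepsilon$ with $I_\varepsilon(\mu_\varepsilon)>M$. Since $k_\varepsilon$ is uniformly continuous on $X\times X$, we can discretize $\mu_\varepsilon$. We obtain $z_1,\dots,z_m\in X$ and $a_i>0$ with $\sum a_i=1$ and

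$$(4.3)\qquad\sum_ia_i\,k_\varepsilon(y,z_i)\ge M\qquad\forall y\in X.$$

*Step 2: perturbations.* For each $i$ there are unit vectors $\eta^i_n\in D^*$ with $\eta^i_n\rightharpoonup0$ and $P'(z_i)^*\eta^i_n\to0$. We may arrange that, for $i\ne j$ and all $y\in X$,

$$(4.4)\qquad|\langle\eta^i_n,\eta^j_n\rangle|+|\langle P'(y)^*\eta^i_n,P'(y)^*\eta^j_n\rangle|\le1/n .$$

To do so, for each $n$ select the $m$ vectors one after another, each far enough along its own sequence. This is possible because the set $\{P'(y)P'(y)^*\eta:y\in X\}$ is compact for fixed $\eta$, and a weakly null sequence tends to zero uniformly on compact sets.

Put $h_n=\sum_i\sqrt{a_i}\,\eta^i_n$. Then $h_n\rightharpoonup0$ and $\|h_n\|\to1$.

*Step 3: perturbed solutions.* For small $t>0$ choose $y^t_n\in\Sigma(p-th_n)$. By (2.4 i),

$$\limsup_nQ(y^t_n)\le\hat Q(p)+Ct^2 .$$

Apply (2.3 i). Along a subsequence depending on $t$, to which we restrict $n$ from now on, $y^t_n\rightharpoonup y^t\in Y_p$. Since $Q(y^t)\ge\hat Q(p)$, we obtain

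$$(4.5)\qquad Q(y^t)\le\hat Q(p)+Ct^2,\qquad\limsup_n\|y^t_n-y^t\|\le\kappa t .$$

By (2.3 ii), $y^t$ converges in norm to some $\bar y\in S(p)$ along a sequence $t\to0$, to which we restrict $t$. For each $t$ choose $n(t)$ with $\|y^t_{n(t)}-y^t\|\le(\kappa+1)t$. Then $y^t_{n(t)}\to\bar y$, so $\bar y\in X$ because the graph of $\Sigma$ is closed.

Put $T=P'(\bar y)$. The mean value inequality, the continuity of $P'$ and (4.5) give

$$(4.6)\qquad\limsup_n\|P(y^t_n)-P(y^t)-T(y^t_n-y^t)\|=o(t).$$

*Step 4: contradiction.* Put

$$k_i=k_\varepsilon(\bar y,z_i),\qquad\beta=\sum_ia_ik_i,\qquad\zeta_n=\sum_i\sqrt{a_i}\,k_i\,\eta^i_n .$$

The vectors $\zeta_n$ lie in $D^*$, tend weakly to zero, and do not depend on $t$. By (4.3), $\beta\ge M$.

Compact operators send weakly null sequences to norm null ones, so $\limsup_n\|T^*\eta^i_n\|\le e(\bar y,z_i)$. Together with (4.4) this gives

$$\langle\zeta_n,h_n\rangle\to\beta,\qquad\limsup_n\|T^*\zeta_n\|^2\le\sum_ia_ik_i^2\,e(\bar y,z_i)^2\le\beta .$$

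Since $p-th_n-P(y^t_n)\in D$, we have

$$t\langle\zeta_n,h_n\rangle\le\langle\zeta_n,p-P(y^t)\rangle-\langle\zeta_n,P(y^t_n)-P(y^t)\rangle .$$

Let $n\to\infty$. The first term on the right tends to zero, so (4.5) and (4.6) yield $t\beta\le\kappa t\sqrt\beta+o(t)$. Hence $\beta\le\kappa^2<M$, a contradiction. ∎

## 5. Multipliers on an open dense set

(5.1) THEOREM. *Assume* (A) *and* (B), *and let $S(p)$ be thin for every $p\in U$.*

(i) *There is an open dense set $U_0\subset U$ such that, for every $p\in U_0$, some $y\in S(p)$ is almost regular and has a multiplier pair.*

(ii) *If $D=\{0\}$, or more generally if $D$ is generated by finitely many vectors, then $U_0$ and $y$ can be chosen so that the pair is normal. In particular $U_0\subset\mathscr P_0$.*

Part (ii) adapts the maximal rank argument of [1].

*Proof.* The values of a branch are compact, so Zorn's lemma gives a minimal branch $\Sigma$. It has the following standard property.

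(5.2) *If $V\subset U$ and $W\subset E$ are open and $\Sigma(V)$ meets $W$, then $\Sigma(V')\subset W$ for some nonempty open $V'\subset V$.*

Indeed, deleting $V\times W$ from the graph leaves a smaller closed set. By minimality some value becomes empty, so $\Sigma(p)\subset W$ for some $p\in V$. By (4.1) this inclusion persists near $p$.

It suffices to prove each assertion on some nonempty open subset of a given nonempty open set $V\subset U$.

(i) Compact subsets of thin sets are thin. By (2.4 i) and Theorem (4.2), $\Sigma(V)$ contains an almost regular point. By (5.2) we may shrink $V$ so that all points of $\Sigma(V)$ are almost regular.

Let $p\in V$. By (2.4 ii) and (4.1) there are $p_n\to p$ in $V$ and $y_n\in\Sigma(p_n)$, with normal multipliers $\eta_n$, such that $y_n\to y\in\Sigma(p)$. If $\{\eta_n\}$ has a bounded subsequence, a weak cluster point of it is a normal multiplier at $y$.

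Otherwise we may assume that $\xi_n=\eta_n/\|\eta_n\|\rightharpoonup\xi\in D^*$. Then $P'(y)^*\xi_n\to0$, and (2.5) gives $\|\Pi\xi\|\ge\gamma$. Thus $(0,\xi)$ is a multiplier pair at $y$. In both cases complementarity passes to the limit because $p_n-P(y_n)$ converges in norm.

(ii) We shrink $V$ further so that the $\eta_n$ can be chosen bounded. Let $d_1,\dots,d_l$ generate $D$, where $l\ge0$. For $I\subset\{1,\dots,l\}$ put

$$T_I(y)\eta=\big(P'(y)^*\eta,\ (\langle\eta,d_i\rangle)_{i\in I}\big).$$

If $y$ is almost regular, then $T_I(y)$ is bounded below on $D^\perp\cap\ker\Pi$, a closed subspace of finite codimension. So $T_I(y)$ has closed range and finite-dimensional kernel.

Choose $y^0\in\Sigma(V)$ minimizing $\sum_I\dim\ker T_I(y)$, and put $N_I=\ker T_I(y^0)$. There are $\gamma_0>0$ and an open neighbourhood $W$ of $y^0$ such that, for all $I$ and all $y\in W$,

$$\|T_I(y)\eta\|\ge\gamma_0\|\eta\|\qquad\forall\eta\in N_I^\perp .$$

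Hence $\dim\ker T_I(y)\le\dim N_I$ on $W$. Take $V'$ from (5.2). For $y\in\Sigma(V')$ all these inequalities are equalities, by the choice of $y^0$. Therefore $H$ is the direct sum of $\ker T_I(y)$ and $N_I^\perp$.

Let $p'\in V'$, and suppose that $y\in\Sigma(p')$ has a normal multiplier. Choose one, $\eta$, for which $I=\{i:\langle\eta,d_i\rangle=0\}$ has the most elements. By complementarity, $p'-P(y)$ is a combination of the $d_i$ with $i\in I$. So for $\zeta\in\ker T_I(y)$, the vector $\eta+\tau\zeta$ is a normal multiplier as long as it stays in $D^*$. If $\zeta$ were not orthogonal to all the $d_i$, this interval of $\tau$ would have a finite endpoint, at which $I$ would be enlarged. Thus $\ker T_I(y)\subset D^\perp$.

It follows that the component $\eta'$ of $\eta$ in $N_I^\perp$, taken along $\ker T_I(y)$, is again a normal multiplier. Since $T_I(y)\eta'=(-Q'(y),0)$, we have $\|\eta'\|\le\|Q'(y)\|/\gamma_0$. With this choice of multipliers, the bounded case of (i) occurs for every $p\in V'$. ∎

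(5.3) COROLLARY. *Under* (A) *and* (B), *the conclusions of Theorem* (5.1) *hold in each of the following cases:*

(i) *for every $p\in U$ the solution is unique, or there are at most countably many solutions;*

(ii) *$E=\mathbf R^m\times E_1$ with $m\le2$, and $P(\theta,u)=A(\theta)u+b(\theta)$, where $A$ is any continuously differentiable map into the bounded operators and $b$ is continuously differentiable;*

(iii) *$P'(y)-P'(z)$ is always compact, for instance because $\dim H<\infty$.*

*Proof.* In each case $S(p)$ has finite two-dimensional Hausdorff measure with respect to $e$. In (ii) this holds because $e$ is bounded on $S(p)$ by a constant times $|\theta-\theta'|$. ∎

Thus the number of parameters in Theorem (3.1) is the least possible. Conversely, Theorem (3.2) shows that thinness cannot be replaced by the condition that every $S(p)$ have dimension less than $s$, for any $s>2$. Two further hypotheses are also needed.

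(5.4) REMARK. *The Hilbert space $E$ cannot be replaced by a reflexive space*, although [15] allows one. Let $2<\alpha<\infty$, $E=\ell^\alpha$, $H=\ell^2$, $D=\{0\}$, and

$$P(y)_k=|y_k|^{\alpha/2}\operatorname{sgn}y_k,\qquad Q(y)=\|y\|^2+\sum_k2^{-k}y_k .$$

The Mazur map $P$ is a continuously differentiable, weakly sequentially continuous homeomorphism. So (A) and (B) hold with $U=H$, and solutions are unique. If a normal multiplier exists, the $k$-th coordinate of the equation in (2.2) gives $2^{-k}\le K|p_k|^{1-2/\alpha}$, with $K$ independent of $k$. For each $K$ these inequalities define a closed set containing no finitely supported sequence. Hence $\mathscr P_0$ is meagre.

(5.5) REMARK. *In Theorem* (5.1 ii), *continuity of $\hat Q$ cannot be weakened to finiteness.* Kaufman's theorem [6] gives a $C^1$ map $P\colon\mathbf R^3\to\mathbf R^2$ of rank at most one whose image contains a square. Take $Q(y)=|y|^2$ and $D=\{0\}$. A normal multiplier at $y\ne0$ requires $P'(y)$ to have rank exactly one. By the rank theorem, $\mathscr P_0$ lies in a countable union of $C^1$ arcs.

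## 6. Conclusions

The density theorem of [15] cannot be improved to a residual set, or to a set that is not Haar null. This holds even for a bilinear minimum norm problem that is always solvable and has a continuous optimal value.

Under (A) and (B), the obstruction is the size of the solution sets. If they are thin, then finite codimension and a multiplier rule hold at some solution for an open dense set of right-hand sides. The critical dimension is exactly 2.

Normality has been proved only for finitely generated cones. We have not decided whether it extends to all cones, nor whether $c=0$ can be allowed in (A).
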